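\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Nc{{\cal N}}
\def\ep{\varepsilon}
\def\ka{\kappa}
\def\si{\sigma}
\def\ii{{\rm i}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\title{Brown's Admissibility Criterion in the Presence of Nuisance Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats generalized Bayes estimation of a part of a normal mean vector when the remaining means are nuisance parameters.
For a class of priors which contains standard hierarchical priors, we show that the estimator is admissible if and only if it is admissible conditionally on the nuisance observations, and if and only if Brown's recurrence criterion holds in the coordinates of interest alone.
The number of nuisance means plays no role.
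A sufficient condition which requires no smoothness of the prior is also given.
As an application, the hierarchical Bayes estimator of Imai, Kubokawa and Ghosh in the $k$ sample problem, which they suspected to be inadmissible, is shown to be admissible over an explicit range of hyper-parameters.
Two counterexamples show that the equivalence fails for general priors, even for smooth priors arbitrarily close to the uniform prior.
\end{abstract}

\section{Introduction}

Suppose that a hospital wants to estimate its own vector of mean outcomes, and that similar records are available from many other hospitals.
A hierarchical prior allows it to borrow strength from those records.
Such a prior is usually improper in many directions, and the Stein effect then makes the posterior mean of the whole array of means inadmissible.
The loss of the hospital, however, involves only its own means.
Does the impropriety in the other directions do it any harm?

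\medskip
A canonical form of the problem is
\begin{equation}
Z=(X,Y)\sim\Nc_d(\mu,I),\qquad \mu=(\theta,\eta)\in\R^p\times\R^q,\qquad d=p+q,
\label{model}
\end{equation}
where an estimator $\delta(Z)$ of $\theta$ has risk $R(\mu,\delta)=E_\mu[|\delta-\theta|^2]$.
Estimation of a linear function of a normal mean with known covariance matrix reduces to (\ref{model}) by linear transformations.
A positive definite weight matrix in the loss does not affect admissibility, by a lemma of Shinozaki (see Rao, 1976).
For a nonzero prior measure $\Pi$ on $\R^d$, the generalized Bayes estimator of $\theta$ is
$$
\delta_\Pi(z)=x+\nabla_x\log m(z),\qquad m(z)=\int\varphi(z-\mu)\,d\Pi(\mu),\qquad z=(x,y),
$$
where $\varphi$ denotes the standard normal density in the appropriate dimension.

\medskip
When there is no nuisance mean, the basic result is due to Brown (1971).
Call a positive continuous function $g$ on $\R^p$ {\it recurrent} if
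$$
\inf\int|\nabla\chi|^2g\,dx=0,
$$
the infimum being over smooth, compactly supported $\chi$ with $\chi\ge1$ on the unit ball.
This is recurrence of the diffusion with generator $\Delta+\nabla\log g\cdot\nabla$, and for radial $g$ it means $\int_1^\infty\{t^{p-1}g(t)\}^{-1}dt=\infty$.
Brown's Theorems 4.3.1 and 5.1.1 state that, for $q=0$, recurrence of $m$ is necessary for admissibility of $\delta_\Pi$, and is sufficient if $\nabla\log m$ is bounded.
Berger and Strawderman (1996) and Berger, Strawderman and Tang (2005) applied this criterion to hierarchical priors.
See Roshka (2026) for recent tests of recurrence, and Maruyama and Strawderman (2023) for the case of unknown scale.
These articles concern the whole mean vector.

\medskip
Less is known for $q\ge1$.
Cohen (1965) treated linear estimators of one linear combination.
For general location families, Portnoy (1975) and Berger (1976a, c) showed that nuisance parameters can produce a Stein effect of their own; see also Brown (1979).
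Accordingly, the sufficient condition of Berger (1976b), for $p=1$, asks for a smooth prior density bounded by a multiple of $(|\theta|+|\eta|^2)^{(3-d)/2}$, and becomes more severe with every nuisance parameter added.
In the $k$ sample problem, Imai, Kubokawa and Ghosh (2017), extending Ghosh and Sinha (1988), proved minimaxity of a hierarchical Bayes estimator of the first mean.
They left its admissibility open, and expected that the uniform prior on the common mean might make it inadmissible.
They also observed that an admissible rule is easy to obtain if the other samples are regarded as fixed.
This leads to the question studied here: if $\delta_\Pi(\cdot,y)$ is admissible for fixed $y$, is $\delta_\Pi$ admissible?
The ancillarity paradox of Brown (1990) warns that such an implication cannot be taken for granted.

\medskip
In Section \ref{sec:2}, we prove that the answer is yes under three conditions on the prior.
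This gives a necessary and sufficient condition for admissibility in which $q$ does not appear.
We also give a sufficient condition for non-smooth priors.
The main tool is Lemma \ref{lem:key}, by which the truncation in the method of Blyth (1951) can be moved from the parameters to the data.

\medskip
Section \ref{sec:3} applies the results to hierarchical Bayes estimators, with known and with unknown variance.
For example, under uniform priors on the grand mean and on the variance component, every proper subset of $d\ge4$ exchangeable means is estimated admissibly, although the whole vector is not.
Section \ref{sec:4} gives two priors for which the answer to the question is no, and Section \ref{sec:5} contains concluding remarks.

\section{Classes of Admissible Estimators}
\label{sec:2}

Write $\br z=(1+|z|^2)^{1/2}$, and let $B(\mu,t)$ be the ball with center $\mu$ and radius $t$.
The letter $C$ denotes a finite positive constant which may change from line to line, and $f\asymp g$ means $C^{-1}g\le f\le Cg$.
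We consider the following conditions.

\medskip
(C1)\ {\it Polynomial growth.} $\int\br\mu^{-K}d\Pi<\infty$ for some $K$.

\smallskip
(C2)\ {\it Thickness.} There are $c_0>0$ and $\ell\ge1$ such that every ball $B(\mu,\ell)$ contains a Borel set of volume at least $c_0$ on which the density of the absolutely continuous part of $\Pi$ is at least $c_0\Pi(B(\mu,1))$.

\smallskip
(C3)\ {\it Flatness for large $\theta$.} There are $0<\ka<1$ and $\rho_0\ge1$ such that, on
$H=\{|\theta|>\rho_0,\ |\eta|<|\theta|^\ka\}$, $\Pi$ has a positive smooth density $f$ with
$$
|\nabla_\theta f|\le Cf\quad\text{and}\quad|\partial_\eta^\alpha f|\le C_\alpha|\theta|^{-\ka|\alpha|}f\quad\text{for all multi-indices }\alpha.
$$

Condition (C2) holds for any locally integrable density which is a non-increasing function of the distance to a subspace, and it is preserved under products.
It allows poles and atoms, as in horseshoe and spike-and-slab priors.
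In (C3), $\ka$ may be arbitrarily small, and nothing is required outside $H$.
Under (C3), let $f_0$ be any positive function on $\R^p$ which has a Lipschitz logarithm and equals $f(\theta,0)$ for large $|\theta|$.

\begin{thm}
\label{thm:1}
Assume {\rm (C1)--(C3)}. Then, for all $p$ and $q$, the following are equivalent:

{\rm (a)} $\delta_\Pi$ is admissible.

{\rm (b)} For almost every $y$, $\delta_\Pi(\cdot,y)$ is admissible in the model $X\sim\Nc_p(\theta,I)$.

{\rm (c)} $m(\cdot,y)$ is recurrent on $\R^p$ for some $y$.

{\rm (d)} $f_0$ is recurrent on $\R^p$.

\noindent
In particular, if $f_0(\theta)\asymp g(|\theta|)$, then $\delta_\Pi$ is admissible if and only if $\int_1^\infty\{t^{p-1}g(t)\}^{-1}dt=\infty$.
\end{thm}

Under a growth condition which is slightly stronger than recurrence on the slices, (C3) is not needed.

\begin{thm}
\label{thm:2}
Assume {\rm (C1)} and {\rm (C2)}. Then $\delta_\Pi$ is admissible if, for some $\ka>0$,
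\begin{equation}
\liminf_{\rho\to\infty}\rho^{-2}\,\Pi\{|\theta|\le\rho,\ |\eta|\le\rho^\ka\}<\infty.
\label{growth}
\end{equation}
\end{thm}

For $\ka=1$, (\ref{growth}) is the quadratic growth condition familiar from estimation of the whole vector.
The bound of Berger (1976b), who allows non-normal densities and other losses, implies (\ref{growth}) with $\ka=1/2$.
Because Theorem \ref{thm:2} permits every $\ka>0$, it removes the dependence on $q$.
Thus a thick prior with a bounded density gives an admissible estimator of every scalar linear function of $\mu$, in every dimension.
Also, a thick prior which is uniform in $\eta$ and proper in $\theta$ given $\eta$ gives an admissible estimator for all $p$ and $q$.

\medskip
For the proofs, we first write the risk difference as a linear functional.
Under (C1),
\begin{equation}
|\delta_\Pi(z)|\le C\br z.
\label{linear}
\end{equation}
Indeed, choose $t_0$ with $\Pi(B(0,t_0))>0$ and put $s=|z|+t_0$.
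Then $m(z)\ge C^{-1}e^{-s^2/2}$, while the region $|\mu-z|>2s$ contributes at most $Ce^{-s^2}\br z^K$ to $\int|\mu-z|\varphi(z-\mu)d\Pi$.

Suppose that the risk of $\delta_\Pi+h$ nowhere exceeds that of $\delta_\Pi$.
To prove admissibility we shall show that $h=0$ almost everywhere.
Put $u=|h|^2+2h^\top(\delta_\Pi-x)$, $\varphi_\mu(z)=\varphi(z-\mu)$, and
\begin{equation}
\Psi(g)=\int(2h^\top\nabla_xg-ug)\,dz,\quad r(\mu)=\Psi(\varphi_\mu),\quad
M(\mu)=\int(|u|+|h|)e^{-|z-\mu|^2/4}dz.
\label{Psi}
\end{equation}
For a smooth weight $w$,
\begin{equation}
\Psi(w\varphi_\mu)=E_\mu\big[2h^\top\nabla_xw-w\{|h|^2+2h^\top(\delta_\Pi-\theta)\}\big].
\label{identity}
\end{equation}
Taking $w=1$ shows that $r(\mu)=R(\mu,\delta_\Pi)-R(\mu,\delta_\Pi+h)\ge0$.
Moreover, $E_\mu[|h|^2]\le4R(\mu,\delta_\Pi)\le C\br\mu^2$.
Since $e^{-|z|^2/4}$ is proportional to $\varphi*\varphi$, it follows that $r(\mu)\le CM(\mu)\le C\br\mu^2$.

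We call a positive smooth function $w$, depending on $\ep\in(0,1]$, {\it $\ep$-slow} if $|\partial^\alpha w|\le C_\alpha\ep^{|\alpha|}w$ for all $\alpha$, with $C_\alpha$ free of $\ep$.
Such a function satisfies $w(z)\le w(\mu)e^{C|z-\mu|}$.

Multiplying $m$ by a function $w(y)$ does not change $\delta_\Pi$, so that truncation in $y$ would cost nothing if $wm$ were the marginal density of some prior.
In general it is not.
The next lemma shows that it can nevertheless be used as one, with an error smaller than every power of $\ep$.

\begin{lem}
\label{lem:key}
Let $u$ and $h$ be any measurable functions for which, in $(\ref{Psi})$, $M$ is finite and $r\ge0$.
Assume {\rm (C2)}.
Let $w$ be $\ep$-slow, let $v>0$ have a Lipschitz logarithm, and let $0\le\Pi_1\le\Pi$.
Then, for every $N$,
\begin{equation}
\int|\Psi(w\varphi_\mu)-w(\mu)r(\mu)|\,v\,d\Pi_1\le C\ep^{1/2}\int rwv\,d\Pi+C\ep^N\int Mwv\,d\Pi_1.
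\label{key}
\end{equation}
In particular, if $\int Mw\,d\Pi<\infty$ and $\ep\le\ep_0$, then
\begin{equation}
\Psi(wm)=\int\Psi(w\varphi_\mu)\,d\Pi\ge-C\ep^N\int Mw\,d\Pi.
\label{key2}
\end{equation}
Here $C$ and $\ep_0>0$ depend only on $N$, $d$, $c_0$, $\ell$, the constants $C_\alpha$ of $w$ and the Lipschitz constant of $\log v$.
\end{lem}

The proof uses an interpolation inequality for entire functions.
Deriving such inequalities from the Remez inequality is a standard device in analysis; see, for example, Kovrijkine (2001).

\begin{lem}
\label{lem:remez}
Let $r$ be entire on $\mathbb C^d$ and real on $\R^d$, and let $E\subset B(\mu,\ell)$ have volume at least $c_0$.
For all $\alpha$ and $N$, there are $C$ and $T$, depending only on $(\alpha,N,d,c_0,\ell)$, such that
$$
|\partial^\alpha r(\mu)|\le C\Big\{t^{-1}\int_E|r|+t^N\sup_{\zeta\in\mathbb C^d,\,|\zeta|\le T}|r(\mu+\zeta)|\Big\},\qquad0<t\le1.
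$$
\end{lem}

{\bf Proof}.\ \
Let $B=B(\mu,\ell)$, and let $P$ be a real polynomial of degree at most $n$.
The Remez inequality of Brudnyi and Ganzburg (1973) gives
$\sup_B|P|\le\{4d\,{\rm vol}(B)/{\rm vol}(E')\}^n\sup_{E'}|P|$ for measurable $E'\subset B$.
The Markov inequality of Kellogg (1928) gives $\sup_B|\nabla P|\le n^2\ell^{-1}\sup_B|P|$.
Take for $E'$ the part of $E$ where $|P|$ is at most twice its mean over $E$, so that ${\rm vol}(E')\ge c_0/2$.
Then
$$
|\partial^\alpha P(\mu)|\le C\Lambda^n\int_E|P|,
$$
where $\Lambda\ge2$ depends only on $(d,c_0,\ell)$ and $C$ is free of $n$.

Put $T=(\ell+1)\Lambda^{N+1}$, denote the supremum in the lemma by $r^*$, and let $P$ be the Taylor polynomial of $r$ at $\mu$ of degree $n$.
Cauchy's estimate on complex lines through $\mu$ gives $|r-P|\le r^*\Lambda^{-(N+1)n}$ on the complex ball of radius $\ell+1$.
Hence $|\partial^\alpha(r-P)(\mu)|\le Cr^*\Lambda^{-(N+1)n}$, and
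$$
|\partial^\alpha r(\mu)|\le C\Big\{\Lambda^n\int_E|r|+\Lambda^{-Nn}r^*\Big\}.
$$
Choose $n\ge0$ with $\Lambda^n\le1/t<\Lambda^{n+1}$.
\hfill$\Box$

\bigskip
{\bf Proof of Lemma \ref{lem:key}}\ \
For complex $|\zeta|\le T$, the function $\varphi_{\mu+\zeta}(z)$ and its gradient are bounded by $C_Te^{-|z-\mu|^2/4}$.
Thus $r$ is entire and $|r(\mu+\zeta)|\le C_TM(\mu)$.

Expand $w(z)$ about $\mu$ to order $N$.
The remainder and its gradient are bounded by $C\ep^Nw(\mu)e^{C|z-\mu|}$.
Each $(z-\mu)^\alpha\varphi_\mu(z)$ is a linear combination, with constant coefficients, of derivatives of $\varphi_\mu(z)$ in $\mu$ of order at most $|\alpha|$.
Therefore
\begin{equation}
|\Psi(w\varphi_\mu)-w(\mu)r(\mu)|\le Cw(\mu)\Big\{\ep\sum_{|\alpha|\le N}|\partial^\alpha r(\mu)|+\ep^NM(\mu)\Big\}.
\label{taylor}
\end{equation}
Cover $\R^d$ by unit balls $B_j$ centered at the points of a lattice, and let $E_j$ be the sets supplied by (C2).
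For $\mu\in B_j$, apply Lemma \ref{lem:remez} with radius $\ell+1$, $t=\ep^{1/2}$ and exponent $2N$.
Because $r\ge0$, the right side of (\ref{taylor}) is at most
$$
Cw(\mu)\Big\{\ep^{1/2}\int_{E_j}r+\ep^NM(\mu)\Big\}.
$$
The function $wv$ varies by a bounded factor over $B_j\cup E_j$, so that (C2) gives
$$
\int_{B_j}wv\,d\Pi_1\int_{E_j}r\le C\,\Pi(B_j)\int_{E_j}rwv\le C\int_{E_j}rwv\,d\Pi.
$$
The families $\{B_j\}$ and $\{E_j\}$ have bounded overlap, and summation yields (\ref{key}).
For (\ref{key2}), take $v=1$, $\Pi_1=\Pi$ and $C\ep^{1/2}\le1$, and use Fubini's theorem.
\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:1}}\ \
(a)$\Rightarrow$(b).
Let ${\cal H}=L^2(\varphi(x)dx;\R^p)$, and let $R_0$ denote risk in the model $X\sim\Nc_p(\theta,I)$.
By Fatou's lemma, $R_0(\theta,g)$ is lower semicontinuous in $\theta$ and in $g\in{\cal H}$.
By (\ref{linear}), $\delta_y=\delta_\Pi(\cdot,y)\in{\cal H}$ is continuous in $y$, and $R_0(\theta,\delta_y)$ is continuous in $(\theta,y)$.
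Hence the set
$$
\{(y,g):\ g\ne0,\ R_0(\theta,\delta_y+g)\le R_0(\theta,\delta_y)\text{ for all }\theta\}
$$
is determined by rational $\theta$, and is Borel in $\R^q\times{\cal H}$.
By strict convexity of the loss, its projection is the set of $y$ for which $\delta_y$ is inadmissible.
This projection is analytic, and so Lebesgue measurable.
If it has positive measure, the Jankov--von Neumann theorem (Kechris, 1995, Theorem 18.1) gives a measurable selection $y\mapsto g_y$.
Let $h(x,y)$ be a jointly measurable version of $g_y(x)$, with $h=0$ for the other $y$.
Conditioning on $Y$ shows that $\delta_\Pi+h$ is as good as $\delta_\Pi$, and then $\delta_\Pi+h/2$ is strictly better.

\medskip
(b)$\Rightarrow$(c).
The rule $\delta_y$ is generalized Bayes with marginal density $m(\cdot,y)$, so this is the necessity part of Brown's theorem.

\medskip
(c)$\Rightarrow$(d).
By (C3), after enlarging $\rho_0$, we have $f(\theta,\eta)\asymp f_0(\theta)$ on $H$.
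For fixed $y$ and large $|x|$, the ball $B(z,1)$ lies in $H$.
Thus $f_0(x)\le C_y\,m(x,y)$ for all $x$, which gives (d).

\medskip
(d)$\Rightarrow$(a).
Let $h$ be as in (\ref{Psi}). The argument has four steps.

\medskip
{\it Step 1: decomposition of the prior.}
Let $\zeta:\R^q\to[0,1]$ be smooth, equal to $1$ for $|\eta|\le1/4$ and to $0$ for $|\eta|\ge1/2$.
For a large $\rho_1$, put
$$
D=\{\theta:|\theta|>\rho_1,\ f_0(\theta)\ge e^{-|\theta|^\ka}\},\qquad
g(\theta,\eta)=1_D(\theta)\,\zeta(\eta/|\theta|^\ka)\,f(\theta,\eta).
$$
Let $\Pi_0$ have density $g$, and let $\Pi_1=\Pi-\Pi_0$. Then
\begin{equation}
|\partial_\eta^\alpha g|\le C_\alpha|\theta|^{-\ka|\alpha|}f1_H\le C'_\alpha|\theta|^{-\ka|\alpha|}f_0(\theta).
\label{gder}
\end{equation}
The measure $\Pi_1$ is carried by the three sets $\{|\theta|\le\rho_1\}$, $\{|\eta|\ge|\theta|^\ka/4\}$ and $H\cap\{f_0<e^{-|\theta|^\ka}\}$.
On the first two, $\br\mu\le C\br\eta^{1/\ka}$, and on the third all moments of $\Pi$ are finite.
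So we may take $K>q+2$ in (C1) so large that
\begin{equation}
\int\br\mu^2\br\eta^{-K}d\Pi_1<\infty,\qquad\int\br\theta^{-K}f_0\,d\theta<\infty.
\label{moments}
\end{equation}
We also have
\begin{equation}
|\delta_\Pi(z)-\theta|\le C\br{z-\mu}^{1/\ka}\quad\text{for all $z$, whenever }g(\mu)>0.
\label{drift}
\end{equation}
To see this, put $s=|\theta|^\ka/10$.
If $|z-\mu|>s$, then (\ref{drift}) follows from (\ref{linear}).
If $|z-\mu|\le s$, then $B(z,s)\subset H$, so that $m(z)\ge C^{-1}f_0(x)\ge C^{-1}e^{-Cs}$ and
$$
|\nabla_xm(z)|\le Cf_0(x)+C\br z^Ke^{-s^2/4}.
$$
Since $\br z\le Cs^{1/\ka}$, we get $|\delta_\Pi(z)-x|\le C$, and (\ref{drift}) follows again.

\medskip
{\it Step 2: truncation in $\theta$.}
By (d), there are compactly supported Lipschitz functions $\chi_j:\R^p\to[0,1]$, equal to $1$ on the unit ball, with $\int|\nabla\chi_j|^2f_0\to0$.
By the Poincar\'e inequality, $\chi_j\to1$ in $L^2$ on every ball.
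Let $\beta$ exceed the Lipschitz constant of $\log f_0$, let $k_\beta$ be the probability density proportional to $e^{-\beta|\theta|}$, and put
$$
v_j=(k_\beta*\chi_j)^2,\qquad e_j=\min\{\beta,\ (k_\beta*|\nabla\chi_j|^2)^{1/2}\}.
$$
Then $v_j\to1$ pointwise and $v_j\le C_je^{-2\beta|\theta|}$.
The logarithms of $v_j^{1/2}$ and $e_j$ are $\beta$-Lipschitz, and $|\nabla v_j^{1/2}|\le e_j$. Hence
\begin{equation}
|v_j(x)-v_j(\theta)|\le2|x-\theta|e^{2\beta|x-\theta|}v_j(\theta)^{1/2}e_j(\theta).
\label{vdiff}
\end{equation}
Because $k_\beta*f_0\le Cf_0$, we have $\int e_j^2f_0\to0$.
By the Lipschitz property of $\log e_j$, also $e_j\to0$ pointwise.

\medskip
{\it Step 3: truncation in $y$.}
Let $\xi\sim\Nc_q(0,I)$, $G(\eta)=\br{\ep\eta}^{-K}$ and $w(y)=E[G(y+\xi)]$.
Both functions are $\ep$-slow, and $w\asymp G\le\ep^{-K}\br\eta^{-K}$ uniformly in $\ep$.
By (\ref{gder}) and (\ref{moments}), $\int\br\mu^2wv_j\,d\Pi<\infty$, which justifies the uses of Fubini's theorem below.
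Fix $N\ge(K+2)/\ka$.
We claim that, for small $\ep$ and uniformly in $j$,
\begin{equation}
\int\Psi(w\varphi_\mu)\,v_j(\theta)\,d\Pi\ge-C\ep^{N-K}.
\label{claim}
\end{equation}
For $\Pi_1$, Lemma \ref{lem:key} and (\ref{moments}) give
\begin{equation}
\int\Psi(w\varphi_\mu)v_j\,d\Pi_1\ge\int rwv_j\,d\Pi_1-C\ep^{1/2}\int rwv_j\,d\Pi-C\ep^{N-K}.
\label{part1}
\end{equation}
For $\Pi_0$, we use a Gaussian covariance expansion of the type in Houdr\'e and Kagan (1995).
Let $\xi_t=t\xi+(1-t^2)^{1/2}\xi'$, where $\xi'$ is an independent copy of $\xi$.
Gaussian integration by parts shows that the $i$th derivative of $E[G(y+\xi)g(\theta,y+\xi_t)]$ in $t$ is
$$
\sum_{|\alpha|=i}{i!\over\alpha!}E[\partial^\alpha G(y+\xi)\,\partial_\eta^\alpha g(\theta,y+\xi_t)].
$$
Expand about $t=1$, evaluate at $t=0$, and use (\ref{gder}). This gives
\begin{align}
w(y)E[g(\theta,y+\xi)]=&\sum_{|\alpha|<N}{(-1)^{|\alpha|}\over\alpha!}E[\partial^\alpha G(y+\xi)\,\partial_\eta^\alpha g(\theta,y+\xi)]\nonumber\\
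&+O\big(\ep^N|\theta|^{-\ka N}f_0(\theta)w(y)\big).
\label{expansion}
\end{align}
Put $\psi_\theta(y)=-\int\{u+2h^\top(x-\theta)\}\varphi(x-\theta)dx$.
Then $r(\mu)=E[\psi_\theta(\eta+\xi)]$ and $\Psi(w\varphi_\mu)=E[(w\psi_\theta)(\eta+\xi)]$. Moreover,
$$
\int|\psi_\theta|w\,dy\le C\int M(\theta,\eta)G(\eta)\,d\eta\le C\ep^{-K}\br\theta^2.
$$
Multiply (\ref{expansion}) by $\psi_\theta(y)v_j(\theta)$, and integrate over $y$ and $\theta\in D$.
The term indexed by $\alpha$ becomes a constant multiple of $\int r\,\partial^\alpha G\,\partial_\eta^\alpha g\,v_j\,d\mu$.
From $r\ge0$, (\ref{gder}) and (\ref{moments}), we obtain
\begin{equation}
\int\Psi(w\varphi_\mu)v_j\,d\Pi_0\ge\int rGv_j\,d\Pi_0-C\ep\int rGv_j\,d\Pi-C\ep^{N-K}.
\label{part0}
\end{equation}
Since $w\asymp G$, the right sides of (\ref{part1}) and (\ref{part0}) add up to at least $(C^{-1}-C\ep^{1/2})\int rwv_j\,d\Pi-C\ep^{N-K}$.
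This proves (\ref{claim}).

\medskip
{\it Step 4: passage to the limit.}
Because $\delta_\Pi$ is the posterior mean,
$$
\int E_\mu[v_j(X)w(Y)h^\top(\delta_\Pi-\theta)]\,d\Pi=0.
$$
Combine this with (\ref{identity}), in which $\nabla_xw=0$, and with (\ref{vdiff}) and (\ref{claim}).
The Cauchy--Schwarz inequality gives $T_j\le C\ep^{N-K}+C(T_jU_j)^{1/2}$, where
\begin{align*}
T_j&=\int v_j(\theta)E_\mu[w(Y)|h|^2]\,d\Pi<\infty,\\
U_j&=\int e_j(\theta)^2w(\eta)E_\mu[|\delta_\Pi-\theta|^2e^{C|Z-\mu|}]\,d\Pi.
\end{align*}
Using (\ref{drift}) on $\Pi_0$ and (\ref{linear}) on $\Pi_1$, we have
$$
U_j\le C\int w\,d\eta\int e_j^2f_0\,d\theta+C\int e_j^2\br\mu^2w\,d\Pi_1.
$$
For fixed $\ep$, both terms tend to zero as $j\to\infty$, the second by dominated convergence.
By Fatou's lemma, $\int|h|^2wm\,dz\le C\ep^{N-K}$.
As $\ep\to0$, we have $w\to1$, and hence $h=0$ almost everywhere.
\hfill$\Box$

\bigskip
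{\bf Proof of Theorem \ref{thm:2}}\ \
We may suppose $\ka\le1$.
Take $K\ge1$ with $\int\br\mu^{2-2K}d\Pi<\infty$, and an integer $J\ge4K/\ka$.
Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ near the origin and supported in $B(0,1/2)$.
For $\rho\ge1$, put
\begin{equation}
w=\chi_\rho^J+\omega_\rho,\qquad\chi_\rho(z)=\chi(x/\rho,\,y/\rho^\ka),\qquad\omega_\rho(z)=(\rho^2+|z|^2)^{-K}.
\label{weight}
\end{equation}
On the support of $\chi_\rho$ we have $w\ge C^{-1}\rho^{-2K}$, so that
$$
|\partial^\alpha\chi_\rho^J|\le C_\alpha\rho^{-\ka|\alpha|}w^{1-\min(|\alpha|,J)/J}\le C'_\alpha\rho^{-\ka|\alpha|/2}w.
$$
Also $|\partial^\alpha\omega_\rho|\le C_\alpha\rho^{-|\alpha|}\omega_\rho$.
Thus $w$ is $\ep$-slow with $\ep=\rho^{-\ka/2}$.
Furthermore, $w\le2$, $w\to1$ pointwise, and
\begin{equation}
w\le C\rho^{2K}\br z^{-2K},\qquad|\nabla_xw|^2\le C(\rho^{-2}1_{A_\rho}+\omega_\rho)w,
\label{wprop}
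\end{equation}
where $A_\rho$, the support of $\nabla\chi_\rho$, eventually leaves every compact set.

Let $h$ be as in (\ref{Psi}).
Take $N>4K/\ka$ in (\ref{key2}), and integrate (\ref{identity}) with respect to $\Pi$.
The term containing $\delta_\Pi-\theta$ vanishes, and we get
\begin{equation}
\int|h|^2wm\le2\int|h||\nabla_xw|m+o(1)\qquad(\rho\to\infty).
\label{blyth}
\end{equation}
A point $\mu$ outside the set in (\ref{growth}) has distance at least $\max(\rho^\ka/2,|\mu|-\rho)$ from $A_\rho$.
By (C1), such points contribute $o(1)$ to $\int_{A_\rho}m$.
Hence $\rho^{-2}\int_{A_\rho}m$ is bounded along a sequence $\rho\to\infty$.
Also $\int\omega_\rho m\to0$.
By (\ref{wprop}), (\ref{blyth}) and the Cauchy--Schwarz inequality, $\int|h|^2wm$ is bounded along this sequence, so that $\int|h|^2m<\infty$.
The right side of (\ref{blyth}) is then at most
$$
C\Big(\int_{A_\rho}|h|^2m\Big)^{1/2}+C\Big(\int|h|^2m\int\omega_\rho m\Big)^{1/2}+o(1),
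$$
which tends to zero. Thus $h=0$ almost everywhere.
\hfill$\Box$

\section{Hierarchical Bayes Admissible Estimators}
\label{sec:3}

Let $Z\sim\Nc_d(\mu,\si^2I)$, and suppose that $P\mu$ is thought to be small, where $P$ is an orthogonal projection of rank $d_0$.
Given $\si^2$, consider the prior under which $(I-P)\mu$ is uniform and, independently,
\begin{equation}
P\mu\mid\tau^2\sim\Nc_d(0,\tau^2P),\qquad\lambda={\si^2\over\si^2+\tau^2}\ \text{ has density }\lambda^{a-1}\text{ on }(0,1).
\label{hier}
\end{equation}
We assume $b=d_0+2a>0$, so that the marginal density is finite. We also assume
\begin{equation}
P(\theta,0)\ne0\quad\text{for all }\theta\ne0.
\label{trans}
\end{equation}

In the $k$ sample problem of Imai, Kubokawa and Ghosh (2017), $X_i\sim\Nc_p(\mu_i,\si^2V_i)$ and $\mu_i\sim\Nc_p(\nu,\tau^2V_i)$ independently for $i=1,\ldots,k$, and $\nu$ is uniform.
Stacking the vectors $V_i^{-1/2}X_i$ gives (\ref{hier}) with $d_0=p(k-1)$.
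Condition (\ref{trans}) holds for estimation of $\mu_1$ whenever $k\ge2$.
It holds for $\sum t_i\mu_i$ whenever $\sum t_i^2V_i-(\sum t_i)^2A$ is nonsingular, where $A=(\sum V_i^{-1})^{-1}$.

\subsection{The case of known variance}

\begin{thm}
\label{thm:3}
Let $\si^2=1$ and assume $(\ref{trans})$.
The generalized Bayes estimator of $\theta$ under $(\ref{hier})$ is admissible if and only if $d_0+2a\ge p-2$.
\end{thm}

{\bf Proof}.\ \
The substitution $s=1/\tau^2$ shows that the prior density is $f(\mu)=\Phi(|P\mu|^2)$, where
$$
\Phi(t)\propto\int_0^\infty s^{b/2-1}(1+s)^{-a-1}e^{-st/2}ds.
$$
The function $\Phi$ is decreasing, and $|\Phi^{(j)}(t)|\asymp t^{-b/2-j}$ for $t\ge1$ and each $j\ge0$.
Since $b>0$, $f$ is locally integrable.
Thus $f\ge C^{-1}\br{P\mu}^{-b}$ and $\Pi(B(\mu,1))\le C\br{P\mu}^{-b}$, which give (C1) and (C2).
For $\ka=1/2$ and large $\rho_0$, (\ref{trans}) gives $|P\mu|\asymp|\theta|$ on $H$.
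Hence (C3) holds with $f_0\asymp\br\theta^{-b}$, and Theorem \ref{thm:1} applies.
\hfill$\Box$

\bigskip
The uniform prior on $\tau^2$ corresponds to $a=-1$, and requires $d_0\ge3$.
Since (\ref{trans}) forces $p\le d_0$, this prior always gives an admissible estimator of $\theta$.
For example, let $d\ge4$ scalar means be shrunk toward their average, so that $d_0=d-1$.
The estimator of any $d-1$ of the means is admissible; this is the boundary case of Theorem \ref{thm:3}.
The estimator of all $d$ means is inadmissible by Brown's theorem, since $m(z)\ge C^{-1}\br z^{3-d}$.

\subsection{The case of unknown variance}

Now suppose that $S\sim\si^2\chi_n^2$ is observed independently of $Z$, and that the loss is $|\delta-\theta|^2/\si^2$.
Let $\si$ be independent of $\lambda$, with density $\si^{2c-1}$ on $(0,L^{-1/2}]$, where $L>0$.
In the $k$ sample problem, this is the prior in Section 3.2 of Imai, Kubokawa and Ghosh (2017), with the same constants $a$, $c$ and $L$.
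As in their calculation, the generalized Bayes estimator is $\delta^{HB}=X+\gamma$, where $\gamma$ consists of the first $p$ coordinates of $-(\phi/F)PZ$.
Here $F=|PZ|^2/S$, and $\phi=\phi(F,S)$ is the mean of the density on $0<t<F$ proportional to
\begin{equation}
t^{b/2-1}\int_{LS}^\infty v^{(n+d_0)/2-c}e^{-v(1+t)/2}dv.
\label{phi}
\end{equation}

\begin{thm}
\label{thm:4}
Assume $(\ref{trans})$. Then $\delta^{HB}$ is admissible if
$$
d_0+2a>\max(p-2,0),\qquad c>0,\qquad-1<a+c<n/2.
$$
\end{thm}

{\bf Proof}.\ \
Let $\Pi$ and $m$ be the prior and the marginal density for $\si=1$.
From $m(z)\propto\int_0^1\lambda^{b/2-1}e^{-\lambda|Pz|^2/2}d\lambda$, we have $m\asymp\br{Pz}^{-b}$ and $|\nabla\log m|\le C\br{Pz}^{-1}$.
Given $\si$, the marginal density of $Z$ is $m_\si(z)=\si^{-d_0}m(z/\si)$, and the posterior mean of $\theta$ is $x+\gamma_\si$, where $\gamma_\si(z)=\si(\nabla_x\log m)(z/\si)$.

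The function (\ref{phi}) is $t^{b/2-1}(1+t)^{-(n+d_0)/2+c-1}$ times a non-increasing function.
Therefore $\phi\le\min\{F,\,b/(n-2a-2c)\}$ and $|\gamma|^2\le CS/(1+F)$.
Writing $E_S$ for expectation over $S$ given $\si$, we get
\begin{equation}
\si^{-2}E_S[|\gamma|^2+|\gamma_\si|^2]\le C\br{Pz/\si}^{-2}.
\label{gam}
\end{equation}
In particular, the risk of $\delta^{HB}$ is bounded.

Let $\mathbb E$ denote integration with respect to the joint, improper, distribution of $(\si,Z,S)$.
The integral of $\br{P\,\cdot/\si}^{-2}m_\si$ over $B(z,1)$ is at most $C\si^{2a+2}\br{Pz}^{-b-2}$ if $|Pz|\ge2$, and at most $C(1+\si^{2a+2})\log(2+1/\si)$ otherwise.
Since $c>0$ and $a+c>-1$,
\begin{equation}
\mathbb E[\br{PZ/\si}^{-2}1_{B(z,1)}(Z)]\le C\br{Pz}^{-b-2},\qquad
\mathbb E[\si^21_{B(z,1)}(Z)]\le C\br{Pz}^{-b}.
\label{local}
\end{equation}
The second bound follows from the first and $\si^2\br{PZ/\si}^2\le L^{-1}+|PZ|^2$.

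Suppose that $\delta^{HB}+h(Z,S)$ is as good as $\delta^{HB}$.
Take $w$ from (\ref{weight}) with $K=d$, and with $\ka\le1$ so small that $\ka q+\max(p-b,0)<2$.
For fixed $\si$, apply Lemma \ref{lem:key} with
$$
\si^{-2}E_S[(|h|^2+2h^\top\gamma)(\si z,S)]\quad\text{and}\quad\si^{-1}E_S[h(\si z,S)]
$$
in place of $u(z)$ and $h(z)$.
Then $r(\mu)\ge0$ is the reduction in risk at $(\si\mu,\si^2)$, and $M\le C$ uniformly in $\si$.
The function $w(\si z)$ is $\ep\si$-slow, and $\int w(\si\mu)d\Pi\asymp\int w(\si z)m(z)dz$.
After a change of scale, (\ref{key2}) gives, for large $\rho$ and all $\si\le L^{-1/2}$,
\begin{equation}
\int E_S\Big[{w\over\si^2}\{|h|^2+2h^\top(\gamma-\gamma_\si)\}-2h^\top\nabla_xw\Big]m_\si\,dz\le C(\ep\si)^N\int wm_\si\,dz.
\label{sig}
\end{equation}
By (\ref{gam}) and (\ref{local}), $\mathbb E[w|\gamma-\gamma_\si|^2/\si^2]$ and $\mathbb E[\si^2w]$ are finite.
Take $N\ge2$, and apply $2|st|\le s^2/4+4t^2$ to the two cross terms in (\ref{sig}).
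This shows that $\mathbb E[w|h|^2/\si^2]<\infty$.
Consequently $\mathbb E[wh^\top(\gamma-\gamma_\si)/\si^2]$ converges absolutely, and it is zero by the definition of $\delta^{HB}$.
Integrating (\ref{sig}) over $\si$, we obtain
\begin{equation}
\mathbb E[w|h|^2/\si^2]\le4\,\mathbb E[\si^2|\nabla_xw|^2/w]+C\ep^N\mathbb E[\si^2w].
\label{last}
\end{equation}
By (\ref{trans}), $|P(x,y)|\ge C^{-1}|x-x_y|$, where $x_y$ minimizes $|P(\cdot,y)|$.
Hence, by (\ref{wprop}) and (\ref{local}), the right side of (\ref{last}) is at most
$$
C\rho^{-2+\ka q+\max(p-b,0)}\log\rho+C\rho^{-d}+C\rho^{2d-\ka N/2}.
$$
For large $N$ this tends to zero as $\rho\to\infty$, so that $h=0$ almost everywhere.
\hfill$\Box$

\bigskip
For estimation of $\mu_1$ under a loss with weight matrix $Q$, let $p_*$ be the ratio of the trace of $(V_1-A)Q$ to its largest eigenvalue.
Imai, Kubokawa and Ghosh (2017) proved that $\delta^{HB}$ is minimax if $a+c<n/2$ and $0<b/(n-2a-2c)\le2(p_*-2)/(n+2)$.
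Take $a=-p(k-2)/2-1+t$ and $c=p(k-2)/2+t$ for small $t>0$.
Then $b/(n-2a-2c)=(p-2+2t)/(n+2-4t)$.
Thus their estimator, with these constants, is both admissible and minimax whenever $p_*>(p+2)/2$.
This covers all $p\ge3$ and $k\ge2$ when the $V_i$ are proportional to $Q^{-1}$.

\section{Conditionally Admissible Estimators That Are Inadmissible}
\label{sec:4}

We return to the model (\ref{model}).
The first example shows that (C3) cannot be dropped from Theorem \ref{thm:1}, and that $\ka=0$ is not allowed in Theorem \ref{thm:2}.
The second shows that (C2) cannot be dropped from Theorem \ref{thm:2}.

\begin{thm}
\label{thm:5}
Let $p=2$, $q=3$ and $0<s\le1$, and let $\Pi$ have the smooth periodic density
$$
1+{s\over3}\sum_{j=1}^\infty\sum_{l=1}^3e^{-j^2}\cos(n_{jl}\theta_1+K_j\eta_l),\qquad n_{jl}=3j+l,\quad K_j=j^32^j,
$$
which lies between $1-s/2$ and $1+s/2$.
Then $\delta_\Pi(\cdot,y)$ is admissible for every $y$, but $\delta_\Pi$ is inadmissible.
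\end{thm}

\begin{thm}
\label{thm:6}
Let $p=q\ge5$.
Let $\eta$ be uniform and, independently, let the coordinates of $\theta-\eta$ be independent, with probabilities proportional to $e^{-|t|}$ at $t\in2\pi\mathbb Z$.
Then {\rm (C1)} and $(\ref{growth})$ hold, and $\delta_\Pi(\cdot,y)$ is admissible for every $y$, but $\delta_\Pi$ is inadmissible.
\end{thm}

In both proofs, $h$ and its derivatives in $x$ are bounded, and the identity of Stein (1981) gives
\begin{equation}
R(\mu,\delta_\Pi+h)-R(\mu,\delta_\Pi)=E_\mu[{\cal D}],\qquad{\cal D}=|h|^2+2m^{-1}{\rm div}_x(mh).
\label{sure}
\end{equation}

{\bf Proof of Theorem \ref{thm:5}}\ \
The marginal density is
$$
m=1+\sum_{j,l}c_{jl}\cos(n_{jl}x_1+K_jy_l),\qquad c_{jl}={s\over3}\exp\{-j^2-(n_{jl}^2+K_j^2)/2\}.
$$
It lies in $[1/2,3/2]$ and has a bounded gradient.
As $p=2$, Brown's theorem shows that every $\delta_\Pi(\cdot,y)$ is admissible.
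We construct an improvement on $\delta_\Pi$ in three steps.

\medskip
{\it Step 1: a function without low frequencies.}
On $\R^3$, put $A(y)=\br y^{-4}$ and $B(y)={3\over16}A(y/2)-A(y)$.
Then $\int B={1\over2}\int A$, and $B/A\to2$ at infinity.
Hence $B-A/4$ has a positive integral and is positive outside a ball.
Cutting it off and subtracting a non-negative bump, we obtain an even, smooth, compactly supported $g_0\le B-A/4$ with $\int g_0=0$.

Let $k$ be a real even Schwartz function whose Fourier transform is $1$ near the origin, and let $k_t(y)=t^{-3}k(y/t)$.
The moments of $g_0$ of orders $0$ and $1$ vanish, so that
$$
|g_0*k_t|\le Ct^{-5}\br{y/t}^{-4}\le CA/t\qquad(t\ge1).
$$
For a large $t$, the Schwartz function $g=g_0-g_0*k_t$ therefore satisfies $g\le B-A/8$, and $\hat g$ vanishes near the origin.
Take a smooth partition of unity $1=\sum_{l=1}^3\{\chi_l(\xi)+\chi_l(-\xi)\}$ on $\R^3\setminus\{0\}$, homogeneous of degree zero, with $\chi_l$ supported in $\{\xi_l\ge|\xi|/2\}$.
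Define $g_l$ by $\hat g_l=2\chi_l\hat g$.
Then $g={\rm Re}\sum_{l=1}^3g_l$, and $\hat g_l$ is a Schwartz function supported in $\{\xi_l\ge\xi_0\}$ for some $\xi_0>0$.

Put
$$
A_j(y)=(3/16)^jA(y/2^j),\quad G_j(y)=(3/16)^jg(y/2^j),\quad B_j=A_{j+1}-A_j-G_j.
$$
Then $|G_j|\le CA_j$ and $A_j/8\le B_j\le CA_j$.

\medskip
{\it Step 2: oscillating functions with small expectation.}
Define
$$
\psi_j(x_1,y)=\Big({3\over16}\Big)^j\sum_{l=1}^3{2\over c_{jl}}{\rm Re}\big\{g_l(y/2^j)e^{\ii(n_{jl}x_1+K_jy_l)}\big\}.
$$
The integers $n_{jl}$ are distinct, so the average of $m\psi_j$ over a period in $x_1$ is $G_j(y)$.
Thus $U_j(x_1,y)=\int_0^{x_1}(m\psi_j-G_j)\,dx_1'$ is periodic in $x_1$, and
\begin{equation}
|\psi_j|+|U_j|\le Ce^{K_j^2}A_j.
\label{Ubound}
\end{equation}
By Fourier inversion,
$$
\big|E_\eta[g_l(Y/2^j)e^{\ii K_jY_l}]\big|={e^{-K_j^2/2}\over(2\pi)^3}\Big|\int e^{\ii\xi^\top\eta/2^j}\hat g_l(\xi)\exp\Big(-j^3\xi_l-{|\xi|^2\over2\cdot4^j}\Big)d\xi\Big|.
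$$
After four integrations by parts, the last integral is bounded by $Cj^{12}e^{-\xi_0j^3}A(\eta/2^j)$.
Now $e^{-K_j^2/2}/c_{jl}\le Ce^{Cj^2}$ and $A_j(\eta)\le CE_\eta[A_j(Y)]$.
Hence there is $j_0\ge2$ such that
\begin{equation}
|E_\eta[\psi_j(x_1,Y)]|\le E_\eta[A_j(Y)]/32\qquad\text{for all }j\ge j_0,\ x_1\text{ and }\eta.
\label{small}
\end{equation}

{\it Step 3: the improved estimator.}
Call $\{x:5^j\le\log|x|<5^{j+1}\}$ the $j$th shell.
On it, put $\Delta_j=4\cdot5^j$ and $\tau=(\log|x|-5^j)/\Delta_j$.
Let $\Omega$ be smooth on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, with $0\le\Omega'\le2$.
On the $j$th shell, for $j\ge j_0$, define
$$
V=\{A_j+\Omega(\tau)G_j+\tau B_j\}{x\over|x|^2}+{\Omega'(\tau)U_j\over\Delta_j|x|^2}\binom10.
$$
Put $V=\tau A_{j_0}x/|x|^2$ on the shell $j_0-1$, and $V=0$ for smaller $|x|$.
On the $j$th shell, $e^{K_j^2}/|x|\le\exp(j^64^j-5^j)\to0$.
Thus $V$ is continuous, bounded, and piecewise smooth with bounded derivatives in $x$.
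From (\ref{Ubound}) and $\Delta_jA_j\le4(15/16)^j$, we have, uniformly on the $j$th shell as $j\to\infty$,
$$
{\rm div}_xV={B_j+\Omega'(\tau)m\psi_j+o(1)A_j\over\Delta_j|x|^2},\qquad
|V|^2\le{CA_j^2\over|x|^2}={o(1)A_j\over\Delta_j|x|^2}.
$$
Let $h=-\ep V/m$ with $0<\ep\le1$.
Since $B_j/m\ge A_j/12$, we may take $j_0$ so large that
$$
{\cal D}\le-{2\ep\over\Delta_j|x|^2}\Big\{\Omega'(\tau)\psi_j+{A_j\over16}\Big\}
$$
on every shell $j\ge j_0$.
By (\ref{small}), $E_\mu[{\cal D}\mid X]\le0$ on these shells.
On the shell $j_0-1$, ${\rm div}_xV=A_{j_0}/(\Delta_{j_0-1}|x|^2)$ and $|V|^2\le A_{j_0}/|x|^2$, so that ${\cal D}<0$ there for small $\ep$.
Elsewhere ${\cal D}=0$.
By (\ref{sure}), $\delta_\Pi+h$ has strictly smaller risk for every $\mu$.
\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:6}}\ \
Condition (C1) is clear, and (\ref{growth}) holds with $\ka=2/q$.
We have $m=\prod_lm_1(x_l-y_l)$, where $m_1$ is the convolution of the lattice distribution with $\Nc_1(0,2)$.
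Here $m_1(t)\asymp e^{-|t|}$, $m_1'/m_1$ is bounded, and $\int e^{1+\ii t}m_1(t)dt=1$.
Each $\delta_\Pi(\cdot,y)$ is a proper Bayes rule with bounded risk, and is therefore admissible.
The function
$$
k(t)={1\over m_1(t)}\int_{-\infty}^t(e^{1+\ii s}-1)m_1(s)\,ds
$$
and its derivative are bounded.
Let $A(y)=(T^2+y^\top y)^{-1}$ with $T\ge2$, continued analytically, and let $\iota_l$ be $\ii$ times the $l$th unit vector.
Put $h_l=\ep\,{\rm Re}\{k(x_l-y_l)A(y+\iota_l)\}$.
Then $|h|\le C\ep A$, and
$$
m^{-1}{\rm div}_x(mh)=\ep\sum_l{\rm Re}\{(e^{1+\ii(x_l-y_l)}-1)A(y+\iota_l)\}.
$$
A shift of contour gives $E_\mu[e^{1+\ii(X_l-Y_l)}A(Y+\iota_l)]=e^{\ii(\theta_l-\eta_l)}E_\mu[A(Y)]$, whose real part is at most $E_\mu[A(Y)]$.
By Taylor's formula,
$$
\sum_l\{A(y)-{\rm Re}\,A(y+\iota_l)\}={\textstyle{1\over2}}\Delta A+O(A^3)\le-(q-4)A^2+CA^3\le-A^2/2
$$
for large $T$.
Hence (\ref{sure}) is at most $(C\ep^2-\ep)E_\mu[A(Y)^2]$, which is negative for small $\ep$.
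\hfill$\Box$

\section{Concluding Remarks}
\label{sec:5}

Under (C1)--(C3), nuisance means produce no Stein effect, and admissibility is decided by the size of the prior along the subspace of interest.
No criterion which depends only on the order of magnitude of the prior can cover all priors.
Indeed, for $p=2$ and $q=3$ the uniform prior gives an admissible estimator, while the arbitrarily small perturbations in Theorem \ref{thm:5} do not.

\medskip
For unknown variance, Theorem \ref{thm:4} gives only a sufficient condition.
Its proof uses $L>0$, because the weight $w$ must vary slowly on the scale of every $\si$ in the support of the prior.
The limiting case $L=0$, which Imai, Kubokawa and Ghosh (2017) used in their simulation, is not settled here.

\end{document}
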